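# A Short Proof of the Lower Bound for Parallel Submodular Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we revisit the number of rounds of value queries needed to minimize a submodular function on $n$ elements. Balkanski and Singer [BS20] proved that algorithms with $\mathrm{poly}(n)$ queries need $\Omega(\frac{\log n}{\log\log n})$ rounds, even to succeed with very small probability. Chakrabarty, Graur, Jiang, and Sidford [CGJS22] later obtained $\Omega(\frac{n}{\log n})$ rounds from a recursive construction.

We give a short proof of both bounds. We show that $r$ rounds of $q$ queries find a minimizer with worst-case probability at most $(q(n+1))^r/2^n$. The hard functions have a closed form, their submodularity comes down to comparing two binary numbers, and their hardness follows by counting. The proof uses no hidden partition, recursive construction, or concentration inequality.

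# 1 Introduction

This paper concerns the limits of parallelism for submodular minimization. A submodular function can be minimized with polynomially many value queries [GLS81]. The *adaptivity* of an algorithm [BS18] is the number of successive batches in which it makes these queries. Our aim is an elementary explanation of why this number must be large.

## 1.1 Earlier proofs: hidden partitions

The three earlier lower bounds for $\mathrm{poly}(n)$ queries per round all hide a random partition of the ground set, and argue that a round uncovers at most one part.

Balkanski and Singer [BS20] use parts of geometrically decreasing sizes, coupled by products of masking functions. Chakrabarty, Chen, and Khanna [CCK21] reach $\tilde\Omega(n^{1/3})$ rounds with functions related to nested matroids. Both proofs need the intersections of a query with the parts to be concentrated.

The simplest earlier proof that we know of, and the closest to ours, is that of Chakrabarty, Graur, Jiang, and Sidford [CGJS22]. Their parts have logarithmic size, and each contains a hidden target subset. Their function is defined recursively as a sum of three terms at different scales: a function minimized at the first target, a non-submodular correction called the submodularizer, and the function for the remaining parts, which is switched on when the first target is matched. Submodularity is proved by showing that the larger terms repair the violations caused by the smaller ones (their Lemma 3.2 and Appendix A). A round-by-round probabilistic argument then gives $\Omega(n/\log n)$ rounds.

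## 1.2 Main result: an adaptivity lower bound by counting

**Theorem 1.** *Let $n,q,r\ge 1$ be integers. For every randomized $r$-adaptive algorithm with at most $q$ queries per round, there is a submodular function on $n$ elements for which the algorithm returns a minimizer with probability at most*

$$\frac{\big(q(n+1)\big)^r}{2^n}.$$

*In particular, no $\frac{\log(n/4096)}{4\log\log n}$-adaptive algorithm with $\mathrm{poly}(n)$ queries minimizes every submodular function with probability $e^{-o(\sqrt n\log^{-3}n)}$.*

The second statement is the main theorem of [BS20]. The first also recovers the parallel lower bound of [CGJS22]: for $q=n^C$ with $C\ge2$, and $r\le \frac{n}{2C\log_2 n}$, the success probability is at most $2^{-(1/4-o(1))n}$. The order of the round bound is thus known, and our contribution is the proof.

## 1.3 Organization of the paper

Sections 1.4 to 1.6 contain further background, definitions, and the ideas behind the proof. Section 2 analyzes one round of a guessing game. Section 3 encodes this game in a submodular function and proves Theorem 1. No external result is used.

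## 1.4 Further related work

As noted in [CGJS22], an algorithm of Jiang [Jia21] uses $\mathcal O(n\log n)$ rounds of polynomially many queries, so the round bound is tight up to logarithmic factors. For integer values in $[-M,M]$, $\tilde{\mathcal O}(n^{1/3}M^{2/3})$ rounds and $\mathrm{poly}(n,M)$ queries suffice [CGJS23]. Our function values are $n$-bit integers, so the range is exponential, as in [CGJS22]. The theorem of [BS20] places no restriction on the range. The bound of [CCK21] holds already for $M=n$, and we do not recover that feature.

Our guessing game is the LeadingOnes problem of black-box complexity [DJW06], with a known order of the bits. Lehre and Sudholt [LS19] analyze LeadingOnes for a restricted class of parallel algorithms, where progress per round is likewise logarithmic in the number of queries.

## 1.5 Preliminaries

**Notation.** The ground set is $N=\{0,\dots,n-1\}$. We write $S\cup a$ for $S\cup\{a\}$, and $S_{<a}$ and $S_{>a}$ for the sets of elements of $S$ below and above $a$. We read a set as the binary number

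$$w(S)=\sum_{j\in S}2^j .$$

For $S\neq T$, we have $w(S)<w(T)$ exactly when the largest element of the symmetric difference $S\triangle T$ lies in $T$.

**Submodularity.** Let $f_S(a)=f(S\cup a)-f(S)$. The function $f$ is *submodular* if $f_S(a)\ge f_T(a)$ whenever $S\subseteq T$ and $a\notin T$. By adding the elements of $T\setminus S$ one at a time, it is enough to check that

$$f_S(a)\ge f_{S\cup b}(a)\qquad\text{for all } S \text{ and all distinct } a,b\notin S. \tag{1}$$

This says $f(S\cup a)+f(S\cup b)\ge f(S)+f(S\cup\{a,b\})$, which is symmetric in $a$ and $b$. So it is enough to check (1) for $a<b$.

**Adaptivity.** An algorithm is *$r$-adaptive* if it queries $f$ in at most $r$ rounds, choosing the queries of each round from its random seed and the answers of earlier rounds. It then returns a set, which it need not have queried. Its computation is unrestricted. By adding dummy queries, we may assume that there are exactly $r$ rounds and that none is empty.

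## 1.6 Technical overview

We hide only the minimizer $O$. The value of a query $S$ depends on $O$ only through the largest element on which $S$ and $O$ disagree. All the answers in a round are then determined by which query came closest to $O$ and where that query went wrong. A round therefore has at most $q(n+1)$ outcomes, while there are $2^n$ candidates for $O$. We conclude with the standard count of leaves in a decision tree and Yao's averaging argument [Yao77].

Letting one layer of elements mask all later layers is an idea of [BS20]. From [CGJS22] we take the use of geometric scales and the following sign rule: later elements have positive marginal contributions if the first incorrect layer of the query contains too little, and negative ones if it contains too much.

Two changes make the proof short. First, our layers are single elements in a public order. A layer is then correct, too small, or too large, and never incomparable to its target. An algorithm may cross many such layers in one round, but the count is unaffected by this. Second, a masked element $a$ always contributes $\pm2^a$, whichever element masks it, and an unmasked one contributes something in between. Submodularity follows directly, with no violations to repair.

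# 2 Warm-up: Non-Adaptive Guessing

Consider a game with a hidden set $O\subseteq N$, in which a guess $S\subseteq N$ receives the answer

$$d_O(S)=\max(S\triangle O),\qquad\text{where }\max\emptyset=-1 .$$

One round of this game has few possible outcomes.

**Lemma 1.** *Fix a nonempty collection $\mathcal S$ of at most $q$ subsets of $N$. As $O$ ranges over all subsets of $N$, the list $(d_O(S))_{S\in\mathcal S}$ takes at most $q(n+1)$ values.*

*Proof.* Given $O$, choose $T\in\mathcal S$ minimizing $d_O(T)$, and let $t=d_O(T)$. The sets $O$ and $T$ agree above $t$. If $S\in\mathcal S$ differs from $T$ somewhere above $t$, then $d_O(S)=d_T(S)>t$. Otherwise $d_T(S)\le t$ and $d_O(S)\le t$, and the choice of $T$ forces $d_O(S)=t$. In both cases,

$$d_O(S)=\max\big(t,\,d_T(S)\big).$$

So the list is determined by the pair $(T,t)\in\mathcal S\times\{-1,\dots,n-1\}$. □

# 3 Main Result

We now define functions whose values reveal no more than the answers in the game. We show that they are hard to minimize, and then that they are submodular.

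## 3.1 The construction

**Definition of the function $f^O$.** For $O,S\subseteq N$, let $d=d_O(S)$ and set

$$f^O(S)=\begin{cases}0&\text{if } d=-1,\\[2pt] 1+w\big(S_{<d}\big)&\text{if } d\in N\setminus S,\\[2pt] 1+w\big((N\setminus S)_{<d}\big)&\text{if } d\in S.\end{cases}$$

**Explanation for the function $f^O$.** The element $d$ is the largest mistake in $S$. If $S$ wrongly omits $d$, it pays for each smaller element that it contains. If $S$ wrongly contains $d$, it pays for each smaller element that it omits. Three properties are immediate.

- **(a)** The unique minimizer is $O$, since $f^O(O)=0$ and all other values are at least $1$.
- **(b)** The value $f^O(S)$ is determined by $S$ and $d_O(S)$.
- **(c)** We have $0\le f^O(S)\le 2^{d_O(S)}$, since $1+\sum_{j=0}^{d-1}2^j=2^d$ for $d\ge0$.

## 3.2 Indistinguishability implies a non-optimal solution

**Lemma 2.** *A deterministic $r$-adaptive algorithm with at most $q$ queries per round returns a minimizer of $f^O$ for at most $(q(n+1))^r$ sets $O$.*

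*Proof.* The answers from earlier rounds determine the queries of the current round. By (b) and Lemma 1, these queries have at most $q(n+1)$ possible lists of answers. Hence, over all $O$, the algorithm sees at most $(q(n+1))^r$ sequences of answers, and returns at most that many different sets. By (a), each of these sets minimizes $f^O$ for only one $O$. □

## 3.3 Submodularity

**Lemma 3.** *For every $O\subseteq N$, the function $f=f^O$ is submodular.*

*Proof.* Let $a\notin S$. We compute $f_S(a)$ by comparing $S$ with $O$ above $a$.

- If $w(S_{>a})<w(O_{>a})$, then $S$ and $S\cup a$ have the same largest mistake $d>a$, and both omit it. Thus $f_S(a)=2^a$.
- If $w(S_{>a})=w(O_{>a})$, then neither set has a mistake above $a$, so both values lie in $[0,2^a]$ by (c). Thus $-2^a\le f_S(a)\le 2^a$.
- If $w(S_{>a})>w(O_{>a})$, then $S$ and $S\cup a$ have the same largest mistake $d>a$, and both contain it. Thus $f_S(a)=-2^a$.

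Adding a new element $b>a$ to $S$ strictly increases $w(S_{>a})$. So either $S$ is in the first case, and $f_S(a)=2^a\ge f_{S\cup b}(a)$, or $S\cup b$ is in the third, and $f_S(a)\ge-2^a=f_{S\cup b}(a)$. This proves (1) for $a<b$. □

## 3.4 Proof of the main result

*Proof of Theorem 1.* Draw $O\subseteq N$ uniformly at random, independently of the algorithm's seed. For each fixed seed, Lemma 2 bounds the probability of minimizing $f^O$ by $(q(n+1))^r/2^n$. The same bound holds on average over the seed. Hence there is a fixed $O$ for which the success probability over the seed is at most $(q(n+1))^r/2^n$. The function $f^O$ is submodular by Lemma 3.

If $q=\mathrm{poly}(n)$ and $r\le\frac{\log(n/4096)}{4\log\log n}$, this probability is at most $2^{-n+\mathcal O(\log^2 n)}$, which is below $e^{-\sqrt n\log^{-3}n}$ for all large $n$. □

# References

[BS18] Eric Balkanski and Yaron Singer. The adaptive complexity of maximizing a submodular function. In *STOC*, 2018.

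[BS20] Eric Balkanski and Yaron Singer. A lower bound for parallel submodular minimization. In *STOC*, 2020.

[CCK21] Deeparnab Chakrabarty, Yu Chen, and Sanjeev Khanna. A polynomial lower bound on the number of rounds for parallel submodular function minimization and matroid intersection. arXiv:2111.07474. Conference version in *FOCS*, 2021.

[CGJS22] Deeparnab Chakrabarty, Andrei Graur, Haotian Jiang, and Aaron Sidford. Improved lower bounds for submodular function minimization. In *FOCS*, 2022. arXiv:2207.04342.

[CGJS23] Deeparnab Chakrabarty, Andrei Graur, Haotian Jiang, and Aaron Sidford. Parallel submodular function minimization. In *NeurIPS*, 2023. arXiv:2309.04643.

[DJW06] Stefan Droste, Thomas Jansen, and Ingo Wegener. Upper and lower bounds for randomized search heuristics in black-box optimization. *Theory of Computing Systems*, 39(4):525–544, 2006.

[GLS81] Martin Grötschel, László Lovász, and Alexander Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1(2):169–197, 1981.

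[Jia21] Haotian Jiang. Minimizing convex functions with integral minimizers. In *SODA*, 2021.

[LS19] Per Kristian Lehre and Dirk Sudholt. Parallel black-box complexity with tail bounds. arXiv:1902.00107, 2019.

[Yao77] Andrew Chi-Chih Yao. Probabilistic computations: Toward a unified measure of complexity. In *FOCS*, 1977.
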